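# The sample-and-cover method: integer programs of near-linear total size for any fixed number of objectives

Claude

*Autonomous unpublished manuscript*

**Abstract** We present a randomized criterion space search method for integer programs with $p$ objectives taking values in $\{0,\dots,M-1\}$. With high probability, it finds all $N$ nondominated points by solving $O(p\log M)$ single-objective integer programs whose total size, for fixed $p$, is $N(\log M)^{O(1)}$. For $p\ge4$, earlier bounds were at least quadratic in $N$. The method also finds $\epsilon$-approximate frontiers, with total size near-linear in the cardinality of the smallest one. Its integer programs contain many copies of the feasible set, and we prove that for $p\ge4$ no black-box method of near-linear total size can avoid this. We also determine how many integer programs of size at most $s$ a black-box method needs. For fixed even $p\ge4$, $M\ge N$, and $s$ between a power of $\log M$ and $N^{1/4}$, the answer is $(N/s^2)^{p/2}$, up to powers of $\log M$. All bounds concern the number and size of the integer programs, not the time taken to solve them.

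**Mathematics Subject Classification** 90C29 (Multi-objective and goal programming) · 90C10 (Integer programming) · 68Q25 (Analysis of algorithms)

## 1 Introduction

Criterion space search methods solve a multiobjective integer program (MOIP) through a sequence of single-objective integer programs (IPs). In introducing the L-shape search method, Boland, Charkhgard and Savelsbergh [6] identified the central design choice for such methods: one solves either few IPs that keep growing, or many IPs that stay small. They also asked a method to do two things at once. It should reach the complete nondominated frontier efficiently, and it should hold a good approximate frontier early on.

The two sides of this choice can be compared through the *total size* of the IPs solved. This is what an algorithm pays for its queries in the usual oracle model of computation. Suppose there are $p$ objectives and $N$ nondominated points. For $p\le3$, total size linear in $N$ is attainable [11]. For $p\ge4$, growing IPs give order $N^2$ [21] and small IPs give order $N^{\lfloor p/2\rfloor}$ [16]. We know of no published subquadratic bound. Two obstacles stand in the way.

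1. Excluding the region dominated by the known points takes a long description. If every IP returns one point, this description is paid for again for each new point.
2. Asking one IP for many points does not help by itself, because a single unknown nondominated point may dominate all of them.

Our main contribution is the *sample-and-cover method* (SCM), which overcomes both obstacles by using IPs with many copies of the feasible set. Assume that $p$ is fixed and that the objective values lie in $\{0,\dots,M-1\}$. With high probability, SCM has both characteristics asked for in [6]:

- It finds the complete frontier with $O(\log M)$ IPs of total size $N(\log M)^{O(1)}$ (Theorem 8). The exponent of $N$ is optimal and does not depend on $p$.
- In its anytime version, for all $k$ simultaneously, total size $k(\log M)^{O(1)}$ yields $O(k\log M)$ nondominated points whose additive approximation error is at most that of the best $k$ points (Corollary 9).

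We then study what copies of the feasible set are worth to *black-box* methods, which reach the instance only by solving IPs stated in terms of objective values. For fixed $p\ge4$ and $M\ge N$, we prove two results.

- With at most $c$ copies per IP, total size $\Omega\big((N/c)^{2-1/\lfloor p/2\rfloor}/\log N\big)$ is necessary, even with randomization (Theorem 14). Near-linear total size therefore requires polynomially many copies.
- If $p$ is even and $s$ lies between a power of $\log M$ and $N^{1/4}$, the optimal number of IPs of size at most $s$ is $(N/s^2)^{p/2}$, up to powers of $\log M$ (Corollary 15).

The square in the last bound arises because an IP need not be told the known points. It can use its copies to recompute those that it needs.

Size is an imperfect proxy for difficulty, and an IP with many copies may be slow to solve. We make no claim about performance with present solvers and report no experiments.

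Section 2 introduces the model and two tools, and Sect. 3 reviews earlier work. Section 4 presents SCM, Sect. 5 treats small IPs, and Sect. 6 proves the lower bounds. Section 7 lists open questions.

## 2 Preliminaries

We consider the problem
$$\min_{x\in\mathcal X} z(x)=(z_1(x),\dots,z_p(x)),$$
where $p\ge2$, the nonempty bounded set $\mathcal X\subseteq\mathbb Z^n$ is defined by linear constraints, and $z$ is linear. After scaling and translation,
$$\mathcal Y:=z(\mathcal X)\subseteq G:=\{0,\dots,M-1\}^p,$$
where $M=2^m$ is known and $m\ge2$. A point of $G$ has $B:=pm$ binary digits. Vectors are compared componentwise, and $\log$ has base two. For $A\subseteq G$, let
$$D(A):=\{y\in G: a\le y\text{ for some }a\in A\}.$$
When $p$ is fixed, $\tilde O(\cdot)$ hides a power of $m$ whose exponent may depend on $p$.

**Definition 1** A point $y\in\mathcal Y$ is *nondominated* if no other point $y'\in\mathcal Y$ has $y'\le y$. The set of these points is the *nondominated frontier* $\mathcal Y_N$.

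**Definition 2** An *additive tolerance* is an integer $0\le\epsilon<M$, with $\alpha(y)_i:=\min\{M-1,\,y_i+\epsilon\}$. A *multiplicative tolerance* is a rational $\epsilon\ge0$ with $O(B)$ digits, with $\alpha(y)_i:=\min\{M-1,\lfloor(1+\epsilon)y_i\rfloor\}$. In either case, $a$ *covers* $y$ if $a\le\alpha(y)$. A subset of $\mathcal Y$ that covers every point of $\mathcal Y$ is an *$\epsilon$-approximate frontier*. The least cardinality of such a set is $k_\epsilon$.

Note that $k_0=|\mathcal Y_N|$, and that the only $0$-approximate frontier contained in $\mathcal Y_N$ is $\mathcal Y_N$ itself.

It is convenient to describe the added part of an IP by a circuit.

**Definition 3** A *subproblem with $c$ copies* is a Boolean circuit with gates of fan-in at most two. Its inputs are the $cB$ digits of $z(x^1),\dots,z(x^c)$ and possibly some free bits. One wire indicates acceptance, and a list of distinct wires gives the digits of an objective value. *Solving* the subproblem returns $x^1,\dots,x^c\in\mathcal X$ and free bits that are accepted and minimize the objective value, or *Null* if there are none. The *size* of the subproblem is its number of inputs and gates. A method is *black-box* if it accesses $\mathcal X$ and $z$ only by solving subproblems.

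**Observation 4** A subproblem with $c$ copies and size $s$ is a single-objective IP. It consists of $c\le s$ copies of the variables and constraints of $\mathcal X$, together with $O(s)$ further binary variables and linear constraints.

Indeed, one equation ties each $z_i(x^j)$ to its digits, and each gate needs one binary variable and at most four inequalities.

One basic subproblem, denoted NDP-SEARCH$(u)$, minimizes $\sum_i z_i(x)$ subject to $z(x)\le u$. It has one copy and size $B^{O(1)}$. If it is feasible, it returns a nondominated point [6, Proposition 5].

Our first tool performs many dominance tests at a small cost per test. It is a circuit version of multidimensional divide-and-conquer [3].

**Proposition 5** *Let $n+r\le2^\ell$. There is a circuit of size*
$$O\Big(2^\ell\,\ell^2\,p(m+\ell)\tbinom{\ell+p}{p}\Big)$$
*that takes $a^1,\dots,a^n,y^1,\dots,y^r\in G$ and decides for every $j$ whether $y^j\in D(\{a^1,\dots,a^n\})$.*

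*Proof* List the points as records, with the $a$'s first, and pad the list to length $2^\ell$. Mark the $a$'s. The $i$-th *key* of a record is its $i$-th coordinate followed by its position in the list. Keys are distinct, and $a_i\le y_i$ exactly when $a$ has a smaller $i$-th key than $y$.

We build a circuit $C(j,d)$ for $2^j$ records. It decides for each record whether some marked record has smaller keys in all of the coordinates $1,\dots,d$. For $d=0$, the answer is the disjunction of the marks. For $j=0$ and $d\ge1$, it is negative. Otherwise, proceed as follows.

1. Sort by the $d$-th key, using Batcher's network with $O(2^jj^2)$ comparators [1].
2. Apply $C(j-1,d)$ to each half.
3. Apply $C(j,d-1)$ to all records, with the marks in the upper half erased. For each record in the upper half, take the disjunction of this answer and its answer from Step 2.
4. Return the answers to the original positions by undoing the swaps of Step 1.

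A record in the lower half can be preceded in coordinate $d$ only by records in that half. A record in the upper half is preceded by the entire lower half. Hence the circuit is correct.

Let $f(j,d)$ be its number of gates per record. For some $w=O(\ell^2p(m+\ell))$, we have $f(0,d),f(j,0)\le w$ and
$$f(j,d)\le f(j-1,d)+f(j,d-1)+w.$$
Induction gives $f(j,d)\le\big(2\binom{j+d}{d}-1\big)w$. The required circuit is $C(\ell,p)$. ∎

Our second tool lets an IP draw a random point from a set that is known only implicitly. A *random hash function* is a uniformly random affine map $h:\mathbb F_2^B\to\mathbb F_2^{B+2}$. We apply it to the digits of a point of $G$ and read its value as an integer. Its values are uniform and pairwise independent, and it has a circuit of size $O(B^2)$. The next argument follows Valiant and Vazirani [23].

**Proposition 6** *Let $V\subseteq U\subseteq G$, with $U\ne\emptyset$ and $|V|\ge|U|/2$. With probability at least $1/11$, every minimizer of $h$ over $U$ lies in $V$.*

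*Proof* Put $\tau=\lfloor2^{B+1}/|U|\rfloor$ and $\rho=\tau/2^{B+2}$, so that $1/4\le\rho|U|\le1/2$. For $y\in U$, the probability that $y$ is the only point of $U$ with hash value below $\tau$ is at least $\rho-|U|\rho^2$. These events are disjoint. Summing over $y\in V$ gives at least $\frac12\rho|U|(1-\rho|U|)\ge 3/32>1/11$. ∎

## 3 Review of existing criterion space search algorithms

All methods reviewed in Sects. 3.1 and 3.2 use one copy of $\mathcal X$ per IP.

### 3.1 Methods with growing IPs

The method of Sylva and Crema [21], which builds on that of Klein and Hannan [17], adds one disjunction for every point found. It solves $N+1$ IPs, of total size quadratic in $N$.

### 3.2 Methods with small IPs

Decomposition methods split the unexplored region into boxes. For three objectives, Dächert and Klamroth [11] need at most $3N-2$ subproblems. The L-shape search method [6] allows one disjunction per IP.

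For general $p$, the best published bound is $O(N^{\lfloor p/2\rfloor})$ subproblems, due to Klamroth, Lacour and Vanderpooten [16]; see also [5, 14]. It rests on the count of maximal empty orthants by Kaplan et al. [15], which is tight. Combinations of decomposition and disjunctions have been proposed [2, 7], but we know of no subquadratic bound on their total size for $p\ge4$.

### 3.3 Approximation methods

Papadimitriou and Yannakakis [19] showed that, for fixed $p$ and multiplicative tolerance $\epsilon>0$, approximate frontiers of polynomial cardinality exist. Making algorithmic use of this is one of the directions proposed in [6].

Diakonikolas and Yannakakis [12] find an $\epsilon'$-approximate frontier with $O(pk_\epsilon\log (k_\epsilon+1))$ points for any $\epsilon'>\epsilon$. Their oracle is weaker than ours, and their cardinality bound is better. However, they make $O((m/\delta)^p)$ calls, where $\delta$ reflects the difference between $\epsilon'$ and $\epsilon$, however small $k_\epsilon$ is. SCM does not relax $\epsilon$, and its total size is near-linear in $k_\epsilon$.

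### 3.4 Ideas from other areas

Sampling the violated constraints is due to Clarkson [10], and our analysis of a sample is the Occam argument of Blumer et al. [4]. Sampling through an NP oracle was used for learning by Bshouty et al. [8].

Section 5 combines a partition in the style of Overmars and Yap [18] (see also Chan [9]) with the idea, familiar from inductive counting [13, 22], that a known count lets one certify nonmembership. Section 6 uses the coding lemma of Paturi, Pudlák and Zane [20] on a product of staircases, similar to the extremal examples in [15].

## 4 The sample-and-cover method

### 4.1 High-level description

SCM maintains a set $A$ of nondominated points and a guess $k$ for $k_\epsilon$. Let $U$ be the set of points of $\mathcal Y$ that $A$ does not cover.

Each round solves two IPs. The first draws a random sample from $U$. Its copies share one description of $A$, which removes the first obstacle of Sect. 1. The second IP looks for $k$ nondominated points that cover the sample. If there are none, the guess is doubled. Otherwise, the points found very likely cover more than half of $U$.

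Progress is thus measured by $|U|$ and not by $|A|$. A round may find just one new nondominated point, but then that point has removed most of $U$. This removes the second obstacle.

### 4.2 Detailed description

The operation SAMPLE$(A,r)$ draws fresh independent hash functions $h_1,\dots,h_r$ and solves
$$\min\Big\{\sum_{j=1}^r h_j(z(x^j)) :\ x^j\in\mathcal X,\ \ \alpha(z(x^j))\notin D(A),\ \ j=1,\dots,r\Big\}.$$
It returns *Null* exactly when $U=\emptyset$. Otherwise it returns the points $y^j=z(x^j)$. Since the problem is separable, $y^j$ minimizes $h_j$ over $U$.

The operation COVER$(y^1,\dots,y^r;k)$ solves
$$\min\Big\{\sum_{j=1}^k\sum_{i=1}^p z_i(x^j) :\ x^1,\dots,x^k\in\mathcal X,\ \ \alpha(y^t)\in D(\{z(x^1),\dots,z(x^k)\}),\ \ t=1,\dots,r\Big\}.$$
It is feasible whenever $k\ge k_\epsilon$. Every point $z(x^j)$ that it returns is nondominated, since replacing it by a point that dominates it would preserve feasibility and lower the objective.

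In each operation, a single circuit from Proposition 5 checks all dominance conditions.

**Algorithm 1: The sample-and-cover method**

```
A ← ∅,  k ← 1
repeat
    r ← 11B(k+2)
    (y¹,…,yʳ) ← SAMPLE(A, r)
    if the result is Null then return A
    W ← COVER(y¹,…,yʳ; k)
    if W = Null then k ← 2k
    else A ← A ∪ W
```

Call a sample *representative* if every $k$-tuple of points of $G$ that covers the sample also covers more than half of $U$.

**Proposition 7** *In any round with $U\neq\emptyset$, conditionally on the earlier rounds, the sample is representative with probability at least $1-e^{-2B}$, however the solver breaks ties.*

*Proof* Fix a $k$-tuple that leaves uncovered a set $V\subseteq U$ with $|V|\ge|U|/2$. By Proposition 6 and independence, the probability that no $h_j$ has all its minimizers in $V$ is at most $e^{-r/11}$. Outside this event, the tuple fails to cover the sample. There are $2^{Bk}$ tuples, and $2^{Bk}e^{-B(k+2)}\le e^{-2B}$. ∎

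**Theorem 8** *For every additive or multiplicative tolerance $\epsilon$, SCM terminates with an $\epsilon$-approximate frontier consisting of nondominated points. For $\epsilon=0$ it returns $\mathcal Y_N$. With probability at least $1-M^{-p}$, it returns at most $2Bk_\epsilon$ points and solves at most $4B+1$ subproblems. These have $O(B^2k_\epsilon)$ copies in all, and total size at most*
$$k_\epsilon\,B^{O(1)}\binom{\ell+p}{p},\qquad \ell=\lceil\log(46Bk_\epsilon)\rceil,$$
*where the implied constants are absolute. In particular, the total size is $\tilde O(k_\epsilon)$ for fixed $p$, and $k_\epsilon^{1+o(1)}B^{O(1)}$ for $p=o(\log k_\epsilon)$.*

*Proof* The guess is doubled only while $k<k_\epsilon$. Hence $k<2k_\epsilon$ throughout, and there are at most $B$ doublings, as $k_\epsilon\le2^B$. Every other complete round covers its sample and so reduces $U$. The method therefore terminates, and it does so only when $U=\emptyset$. This proves the first two assertions.

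By Proposition 7, all samples drawn in the first $2B$ rounds are representative with probability at least $1-2Be^{-2B}\ge1-2^{-B}$. Assume this event. Each of these rounds that does not double $k$ leaves fewer than $|U|/2$ points uncovered. Initially $|U|\le2^B$, so $U$ is empty after at most $B$ such rounds. Thus there are at most $2B$ complete rounds, followed by one call to SAMPLE, and $|A|\le2Bk_\epsilon$.

We have $r\le44Bk_\epsilon$, which bounds the number of copies. Each dominance circuit handles at most $46Bk_\epsilon\le 2^\ell$ points, and $\ell=O(B)$. The hash functions, the map $\alpha$ and the sums take $B^{O(1)}$ gates per copy. Proposition 5 now gives the bound on the total size.

For fixed $p$, the binomial coefficient is $B^{O(p)}$. For $p=o(\log k_\epsilon)$, it is at most $(e(\ell+p)/p)^p=2^{o(\ell)}=(Bk_\epsilon)^{o(1)}$. ∎

The circuits are explicit, and constructing them takes little more time than writing them down. Hence, for fixed $p$ and an instance of encoding length $L$, the frontier is found with high probability in time $|\mathcal Y_N|\,(L+m)^{O(1)}$ by a machine that has an IP oracle and pays for the length of every query.

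### 4.3 Approximate frontiers

The tolerance need not be chosen in advance. Let $\epsilon(k)$ be the least additive tolerance that can be achieved with at most $k$ points.

**Corollary 9** *Fix $p$. There is a black-box method that, with probability at least $1-M^{-p}$, has the following property for all $k\ge1$ simultaneously. By the time it has solved subproblems of total size $\tilde O(k)$, it has an $\epsilon(k)$-approximate frontier of at most $2Bk$ nondominated points. It stops with $\mathcal Y_N$ after total size $\tilde O(|\mathcal Y_N|)$.*

*Proof* To *test* a pair $(k,\epsilon)$, run SCM with this $k$ held fixed. Declare failure if COVER returns *Null*, or if SAMPLE still returns points after $B$ rounds. A test has total size $\tilde O(k)$, and a successful test gives an $\epsilon$-approximate frontier of at most $Bk$ points. If $\epsilon\ge\epsilon(k)$ and all samples are representative, the test succeeds.

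Any one nondominated point achieves tolerance $M-1$. For $k=1,2,4,\dots$, use $m$ tests to bisect the range of tolerances, keeping a successful upper end and a failed lower end (initially $-1$). Stop when tolerance $0$ succeeds.

Suppose that all samples are representative. Then stage $k$ ends with a tolerance of at most $\epsilon(k)$, and the method stops at a stage $k<2|\mathcal Y_N|$. There are at most $B+1$ stages, so this supposition fails with probability at most $(B+1)mBe^{-2B}\le2^{-B}$. For general $k$, use the next power of two and sum the sizes of the stages up to it. ∎

## 5 Searching with small subproblems

### 5.1 High-level description

We now fix $p$ and limit subproblems to size $\tilde O(\sigma)$, where $1\le\sigma\le M^p$ is an integer. Such a subproblem can list about $\sigma$ known points. We show how it can exclude about $\sigma^2$ of them.

We partition $G$ into boxes in which most of the relevant known points act on only two coordinates. These points form planar staircases. We cut each staircase into strips of about $\sigma$ steps, and store only the dominated area of each strip. The subproblem selects the strip it needs and uses its copies to exhibit feasible points that dominate exactly this area. Either these points reproduce the staircase in the strip, or one of them is not dominated by any known point. Both outcomes are useful.

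### 5.2 Detailed description

For a box $Q=\{y\in G:l\le y\le u\}$, say that coordinate $i$ of a point $a$ is *inside* $Q$ if $l_i<a_i\le u_i$.

**Proposition 10** *For every $A\subseteq G$ and integer $r\ge1$, the set $G$ can be partitioned into at most $(4r)^p$ boxes with the following property. For each box and each $\kappa\in\{2,3\}$, at most $\binom p\kappa|A|/r^\kappa$ points of $A$ have $\kappa$ or more coordinates inside the box.*

*Proof* We cut $G$ along coordinate 1, then cut every piece along coordinate 2, and so on. We maintain that, after coordinate $i$, at most $\binom i\kappa|A|/r^\kappa$ points have $\kappa$ or more of their first $i$ coordinates inside a piece, for $\kappa=0,1,2,3$. This is clear for $i=0$.

Consider a piece that is about to be cut along coordinate $i$. For $\kappa=0,1,2$, let $A_\kappa$ consist of the points with at least $\kappa$ of their first $i-1$ coordinates inside it. Sort $A_\kappa$ by coordinate $i$, and start a new slab at the coordinate value of every $(\lfloor|A_\kappa|/r\rfloor+1)$-th point. The three sets together create at most $3r+1\le4r$ slabs.

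In each slab, at most $|A_\kappa|/r$ points of $A_\kappa$ have coordinate $i$ inside. The identity $\binom i\kappa=\binom{i-1}\kappa+\binom{i-1}{\kappa-1}$ completes the induction. ∎

Given $A$, let $r$ be the least positive integer with $|A|/r^2\le\sigma^2$ and $|A|/r^3\le\sigma$. Denote the resulting partition by $\mathcal Q(A)$.

**Proposition 11** *Let $\emptyset\ne A\subseteq\mathcal Y_N$ and $Q\in\mathcal Q(A)$. There is a subproblem* BOX-SEARCH$(A,Q)$ *of size $\tilde O(\sigma)$ such that:*

1. *if it returns Null, then $Q\cap D(\mathcal Y)\subseteq D(A)$;*
2. *otherwise, one of the returned copies has its image outside $D(A)$.*

*Proof* Let $l$ and $u$ be the corners of $Q$. For $y\in Q$ and $i<j$, let $y^{ij}$ agree with $y$ in coordinates $i$ and $j$, and with $l$ elsewhere. Let $A'$ consist of the points of $A$ with three or more coordinates inside $Q$, so that $|A'|=O(\sigma)$.

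Suppose that $a\in A\setminus A'$ satisfies $a\le y$. Then $a$ exceeds $l$ in at most two coordinates, so $a\le y^{ij}$ for some pair $i<j$. Since also $y^{ij}\le y$, we obtain
$$y\notin D(A)\iff y\notin D(A')\ \text{ and }\ y^{ij}\notin D(A)\text{ for all }i<j. \tag{1}$$

Fix $i<j$ and consider the rectangle $F=\{y^{ij}:y\in Q\}$. Every minimal point of $D(A)\cap F$ is the componentwise maximum of $l$ and some $a\in A$. At most two of these minimal points lie on the lower edges of $F$. Each of the others comes from a point with two coordinates inside $Q$. Hence there are $O(\sigma^2)$ minimal points, and their $i$-th coordinates are distinct.

Cut $F$ along coordinate $i$ into $O(\sigma)$ strips, each containing at most $\sigma$ minimal points. Within a strip $H$, the set $D(A)$ is generated by the minimal points in $H$ and the last minimal point preceding $H$. So there is a set $A_H\subseteq A$ of at most $\sigma+1$ points with
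$$D(A_H)\cap H=D(A)\cap H.$$

The subproblem has a free point $y\in Q$, a copy $x^0$, and $\sigma+1$ copies for each pair $i<j$. Denote the set of images of the copies for this pair by $W^{ij}$. The objective is constant, and the constraints are:

- $z(x^0)\le y$ and $y\notin D(A')$;
- $y^{ij}\notin D(W^{ij})$ for every $i<j$;
- $|D(W^{ij})\cap H|=|D(A)\cap H|$ for every $i<j$, where $H$ is the strip containing $y^{ij}$.

The circuit stores $A'$, the limits of the strips, and the numbers $|D(A)\cap H|$. This takes $\tilde O(\sigma)$ gates. To compute $|D(W^{ij})\cap H|$, it discards the points that are not below the upper corner of $H$, and replaces each remaining point by its maximum with the lower corner. It then sorts by coordinate $i$, takes running minima of coordinate $j$, and adds the areas of the resulting rectangles. This also takes $\tilde O(\sigma)$ gates.

For the first claim, suppose that $y\in Q\cap D(\mathcal Y)$ and $y\notin D(A)$. Choose $x^0$ with $z(x^0)\le y$. For each pair, take $W^{ij}=A_H$, padded with arbitrary points of $A$. By (1), all constraints hold, so the subproblem does not return *Null*.

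For the second claim, suppose that a solution has all its images in $D(A)$. Then $D(W^{ij})\cap H\subseteq D(A)\cap H$. The two sets have the same cardinality, so they are equal. Hence $y^{ij}\notin D(A)$ for all pairs, and (1) gives $y\notin D(A)$. This contradicts $z(x^0)\le y$ and $z(x^0)\in D(A)$. ∎

The partition changes whenever a point is found. Algorithm 2 deals with this by always searching the box that contains the most unexplored points.

**Algorithm 2: Search with small subproblems**

```
A ← {NDP-SEARCH((M−1,…,M−1))},  R ← G \ D(A)
while R ≠ ∅ do
    choose Q ∈ 𝒬(A) maximizing |Q ∩ R|
    if BOX-SEARCH(A,Q) = Null then R ← R \ Q
    else
        let w be a returned image outside D(A)
        A ← A ∪ {NDP-SEARCH(w)},  R ← R \ D(A)
return A
```

**Theorem 12** *Fix $p$ and let $N=|\mathcal Y_N|$. Algorithm 2 finds $\mathcal Y_N$ using subproblems of size $\tilde O(\sigma)$. Their number is at most*
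$$2N+O\Big(m\big(1+(N/\sigma^2)^{p/2}+(N/\sigma)^{p/3}\big)\Big).$$
*For $p\ge4$ and $\sigma\le N^{1/4}$, this is $O\big(m(N/\sigma^2)^{p/2}\big)$.*

*Proof* By the first part of Proposition 11, $R$ always contains $\mathcal Y_N\setminus A$, so the output is correct. By the second part, each feasible box search, followed by NDP-SEARCH, adds a new nondominated point. These steps and the initialization account for at most $2N$ subproblems.

Since $|A|\le N$, every partition has at most
$$K=O\big(1+(N/\sigma^2)^{p/2}+(N/\sigma)^{p/3}\big)$$
boxes. Each *Null* answer therefore removes at least a fraction $1/K$ of $R$. The set $R$ never grows and starts with at most $2^B$ points, so there are at most $KB+1$ such answers.

Finally, if $\sigma\le N^{1/4}$, then $(N/\sigma)^{1/3}\le(N/\sigma^2)^{1/2}$ and $(N/\sigma^2)^{p/2}\ge N^{p/4}$. ∎

The set $R$ is the complement of a union of boxes. For fixed $p$, the numbers $|Q\cap R|$ can thus be computed in time polynomial in $N$ and $m$.

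## 6 Lower bounds

We now show that SCM needs its many copies, and that Algorithm 2 is nearly optimal in the range stated in Sect. 1.

A variable is *critical* for a satisfying assignment of a formula if flipping that variable falsifies the formula. We use the following form of the satisfiability coding lemma [20], and include its short proof.

**Proposition 13** *Consider a formula in conjunctive normal form with at most $c$ literals per clause. The probability that a uniformly random assignment satisfies it and has at least $t$ critical variables is at most $2^{-t/c}$.*

*Proof* Assign the $\nu$ variables in random order. If some clause has all its other literals already false, give the current variable the value that satisfies it (taking the first such clause). Otherwise toss a coin.

Fix a satisfying assignment with at least $t$ critical variables. Each critical variable supplies the only true literal of some clause, and it comes last in that clause with probability at least $1/c$. In that case no coin is needed for it. By Jensen's inequality, the procedure produces this assignment with probability at least $2^{-\nu+t/c}$. Hence there are at most $2^{\nu-t/c}$ such assignments. ∎

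**Theorem 14** *Fix $p\ge4$ and put $q=\lfloor p/2\rfloor$. Let $N$ be sufficiently large and $M\ge N$. Consider a randomized black-box method whose subproblems have at most $c$ copies. Suppose that it outputs $\mathcal Y_N$ with probability at least $2/3$ on every instance with at most $N$ nondominated points. Then, in the worst case over these instances:*

1. *the total size of its subproblems is $\Omega\big((N/c)^{2-1/q}/\log N\big)$;*
2. *if all its subproblems have size at most $s$, their number is $\Omega\big(N/c+(N/(cs\log s))^q\big)$.*

*Proof* **The instances.** Put $n=\lfloor N/(q+2)\rfloor$, $\pi=n^{1-q}$ and $\delta=3^{-q}/16$. Group the first $2q$ coordinates into $q$ pairs. A remaining coordinate is always zero. Let $w_i=(i,n+1-i)$ for $1\le i\le n$.

Let $e(j,i)$ have $w_i$ in pair $j$ and zeros elsewhere. For $I=(i_1,\dots,i_q)$, call $u(I)=(w_{i_1},\dots,w_{i_q})$ a *corner*. The $n^q$ corners are pairwise incomparable, and $e(j,i)\le u(I)$ exactly when $i=i_j$.

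Choose $qn$ independent uniform bits $\xi_{ji}$. Independently, form a set $Z$ that contains each corner with probability $\pi$. Call $u(I)$ *open* if $\xi_{ji_j}=0$ for all $j$, and put
$$\mathcal Y(\xi,Z)=\{e(j,i):\xi_{ji}=1\}\ \cup\ \{\text{corners that are not open}\}\ \cup\ Z.$$
This is the image of a 0–1 program whose feasible solutions are the digit vectors of its points.

The open corners in $Z$, which we call *hidden points*, are nondominated. There are at most $qn+|Z|$ nondominated points in all. By Chebyshev's inequality, the following hold together with probability at least $3/4$ when $N$ is large:

- for each $j$, at least $n/3$ of the bits $\xi_{ji}$ are zero;
- $|Z|\le2n$, so that there are at most $N$ nondominated points;
- there are at least $n/(2\cdot3^q)$ hidden points.

The expected number of hidden points in the output is therefore at least
$$\tfrac34\cdot\tfrac23\cdot\frac{n}{2\cdot3^q}=4\delta n. \tag{2}$$
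We stop any run that is about to exceed the method's worst-case budget, and we truncate outputs to $N$ points. This does not affect (2).

For each subproblem, order the tuples of images that it can accept by their best objective value, breaking ties lexicographically. Let the solver return the first tuple whose entries all lie in $\mathcal Y(\xi,Z)$, with free bits determined by that tuple.

**Few bits are critical.** Fix $Z$, a subproblem, and an initial segment $P$ of its order. Let $F_P(\xi)$ be the statement that no tuple in $P$ has all its entries in $\mathcal Y(\xi,Z)$.

Membership of a given point in $\mathcal Y(\xi,Z)$ is either constant or a disjunction of bits of $\xi$. Membership of all entries of a tuple is thus a disjunction of conjunctions of at most $c$ bits. So $F_P$ has a conjunctive normal form with at most $c$ literals per clause.

There are $2^{O(s\log s)}$ subproblems of size $s$, each with at most $2^s+1$ initial segments. Put $t(s)=Ccs\log s$, where $C$ is a large constant depending on $p$. Call $(\xi,Z)$ *regular* if, for every $s\geq 2$, every true formula $F_P$ arising from a subproblem of size $s$ has fewer than $t(s)$ critical bits. By Proposition 13 and a union bound, $(\xi,Z)$ is regular with probability at least $1-\delta$.

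**Few points are found.** Fix a threshold $\theta\ge0$, and call a subproblem *small* if its size is at most $\theta$. Each subproblem that is not small returns at most $c$ hidden points. It remains to count the hidden points that are first returned by a small subproblem, and those that are output without ever being returned.

Fix $\xi$ and the random bits of the method. Let $\Gamma(Z)$ be the set of open corners $u\notin Z$ that are of one of these two kinds in the run on $\mathcal Y(\xi,Z\cup\{u\})$. The set $Z\cup\{u\}$ is $\pi/(1-\pi)\le2\pi$ times as likely as $Z$. So the expected number of points that remain to be counted is at most $2\pi\,\mathbb E|\Gamma(Z)|$.

The runs on $\mathcal Y(\xi,Z)$ and $\mathcal Y(\xi,Z\cup\{u\})$ agree until $u$ is first returned. If $u$ is output but never returned, it is therefore also output in the run on $\mathcal Y(\xi,Z)$. There are at most $N$ such corners.

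Otherwise, $u=u(I)$ is first returned by a small subproblem that is also solved in the run on $\mathcal Y(\xi,Z)$. Let $P$ consist of the tuples preceding the answer in that run, or of all accepted tuples if the answer is *Null*. Then $F_P(\xi)$ is true, but some tuple in $P$ has all its entries in $\mathcal Y(\xi,Z)\cup\{u\}$.

Changing any one of the $q$ bits $\xi_{ji_j}$ to one adds $u$ to the feasible set and removes nothing. Hence all $q$ of these bits are critical for $F_P$. If $(\xi,Z)$ is regular, a subproblem of size $s$ thus accounts for at most $t(s)^q$ members of $\Gamma(Z)$. If it is not regular, we use $|\Gamma(Z)|\le n^q$.

Let $s_1,s_2,\dots$ be the sizes of the subproblems solved on $\mathcal Y(\xi,Z)$, and put
$$\Phi=2\pi\sum_{s_i\le\theta}t(s_i)^q+c\,|\{i:s_i>\theta\}|.$$
We have shown that the expected number of hidden points in the output is at most $\mathbb E\Phi+2\delta n+2\pi N$. Since $\pi N=O(1)$, comparison with (2) gives, for large $N$,
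$$\mathbb E\Phi\ge\delta n. \tag{3}$$

**The two bounds.** Suppose that there are at most $T$ subproblems, all of size at most $s$. With $\theta=0$, (3) gives $T\ge\delta n/c$. With $\theta=s$, it gives $T\ge\frac\delta2(n/t(s))^q$. This proves the second claim.

Now let the total size be at most $\Lambda$. We may assume that $\Lambda\le N^2$, so that $t(s_i)\le\beta s_i$ with $\beta=2Cc\log N$. Choose $\theta=(cn^{q-1})^{1/q}/\beta$, so that $\pi(\beta\theta)^q=c$.

A small subproblem contributes at most $2c(s_i/\theta)^q\le2cs_i/\theta$ to $\Phi$. Any other subproblem contributes $c\le cs_i/\theta$. By (3),
$$\Lambda\ge\frac{\delta n\theta}{2c}=\Omega\big((N/c)^{2-1/q}/\log N\big).\qquad∎$$

In particular, if $m=O(\log N)$, then total size $\tilde O(N)$ requires at least $N^{(q-1)/(2q-1)-o(1)}$ copies in some subproblem.

The proof uses circuits only to count the subproblems of a given size. It applies equally to any mixed integer formulation that is linked to the copies through their objective values, if size means $cB$ plus the encoding length of the added part.

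**Corollary 15** *Fix an even $p\ge4$. Let $N$ be sufficiently large and $M\ge N$. Let $T(s)$ be the least worst-case number of subproblems, each of size at most $s$, with which a randomized black-box method finds the frontier with probability at least $2/3$ on all instances with at most $N$ nondominated points. There is a constant $\gamma$, depending only on $p$, such that for $m^\gamma\le s\le N^{1/4}$,*
$$m^{-O(1)}\,(N/s^2)^{p/2}\ \le\ T(s)\ \le\ m^{O(1)}\,(N/s^2)^{p/2}.$$
*The upper bound is attained by a deterministic method.*

*Proof* For the lower bound, use Theorem 14 with $c=s$, noting that $\log s\le m$. For the upper bound, choose $\gamma$ such that the subproblems of Algorithm 2 have size at most $\sigma m^\gamma$. Apply Theorem 12, whose general bound increases with $N$, with $\sigma=\lfloor s/m^\gamma\rfloor$. ∎

For example, take four objectives and $M$ polynomial in $N$, with $M\ge N$, and ignore logarithmic factors. Solving about $N$ IPs then requires size about $N^{1/2}$ if each IP has one copy of $\mathcal X$. With several copies, size about $N^{1/4}$ is necessary and sufficient.

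## 7 Conclusion

For any fixed number of objectives, the complete nondominated frontier can be obtained from single-objective IPs of total size near-linear in its cardinality. The same method produces approximate frontiers along the way, at a total size near-linear in the cardinality of the best ones. The superlinear growth of existing methods for $p\ge4$ comes from using one copy of the feasible set per IP, and is not inherent in the reduction to integer programming.

Several questions remain open. (1) We have not determined the optimal number of IPs for sizes between $N^{1/4}$ and $N$. (2) For odd $p$ and small IPs, our upper bound has exponent $p/2$ while our lower bound has exponent $(p-1)/2$. (3) We do not know whether near-linear total size is possible when $p$ grows faster than $\log N$. (4) The copies in SAMPLE interact only through the shared dominance circuit. Whether a solver can exploit this structure is a matter for computational study.
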